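\documentclass{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{a4wide}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\TOL}{\mathrm{TOL}}
\newcommand{\TV}{D_{\rm TV}}
\newcommand{\Mest}{M_{\rm est}}
\newcommand{\Qsel}{Q_{\rm sel}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\ent}{Ent}
\DeclareMathOperator{\sign}{sign}

\title{Superpolynomial complexity of expected information gain in Bayesian optimal experimental design}
\author{Claude}
\date{Autonomous unpublished manuscript}

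\begin{document}

\maketitle

\begin{abstract}
Many estimators of the expected information gain converge at rates that do not depend on the dimension, but with constants that do. We ask whether any method can keep the number of forward solves polynomial in the dimension $d$ when the prior and the noise are standard Gaussian and the forward map is smooth, with a fixed Lipschitz constant $L$.

The answer is negative once $L$ exceeds an absolute constant. Every adaptive randomized algorithm needs $d^{\Omega(L^2\log d)}$ forward solves, even to choose between two designs whose expected information gains differ by $d^{0.99}$. This holds for forward maps with dimension-independent bounds on all derivatives, and for algorithms that may evaluate arbitrary linear functionals of the map, including Jacobians and adjoints. With polynomially many solves, the worst-case error is $d^{1-o(1)}$, whereas an error $\mathcal O(d)$ requires no solves at all. For maps that are essentially polynomials of degree $p\le L^2\log d$, we determine the complexity to be $d^{\Theta(p)}$. Up to a constant in the exponent, comparing two designs is then as expensive as reconstructing the whole forward map.

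\medskip\noindent\textbf{Keywords:} Bayesian optimal experimental design, expected information gain, differential entropy, information-based complexity, lower bounds.

\noindent\textbf{Mathematics Subject Classification:} 62K05, 62F15, 65Y20, 68Q17
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a large inverse problem, simulating one experiment may require the solution of a partial differential equation. Bayesian optimal experimental design (OED) is practical for such a problem only if candidate experiments can be compared using a moderate number of these forward solves. The aim of this paper is to find out how small that number can be when many parameters are informed by many measurements.

We consider the model
\begin{equation}
\label{eq:model}
Y=\calG(X;\xi)+Z,
\end{equation}
where $\xi$ is the design and $\calG(\,\cdot\,;\xi):\R^d\to\R^d$ is the forward map. The unknown $X$ has the prior $\mu=\mathcal N(0,I)$, and the noise $Z\sim\mathcal N(0,I)$ is independent of $X$. Other Gaussian priors and noise models take this form after whitening. The Lipschitz constant $L$ of $\calG$ then bounds the signal-to-noise ratio in any single direction. The \emph{expected information gain} (EIG) of Lindley \cite{Lindley} is the mutual information of $X$ and $Y$, that is,
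\begin{equation}
\label{eq:EIG}
U(\xi)=J(\xi)-\frac d2\log(2\pi e),\qquad J(\xi)=\ent(\pi(\,\cdot\,;\xi))=-\int_{\R^d}\pi(y;\xi)\log\pi(y;\xi)\,\rd y,
\end{equation}
where $\pi(\,\cdot\,;\xi)$ is the evidence, i.e., the density of $Y$. The Gaussian Poincar\'e inequality and the maximum entropy property of Gaussians give $0\le U\le\frac d2\log(1+L^2)$.

Cost estimates for a root mean-squared error (RMSE) $\TOL$ usually have the form $C\,\TOL^{-\gamma}$, and much work has gone into lowering $\gamma$. Nested Monte Carlo (MC) has $\gamma=3$, multilevel MC has $\gamma=2$ \cite{Goda}, and quasi-Monte Carlo (QMC) methods do better for smooth models \cite{KS,BLT}. Chen, Helin, Hyv\"onen and Suzuki \cite{CHHS} replace the evidence by a Gaussian mixture model (GMM) centered at $M$ values of $\calG$, and count only these $M$ solves as cost. They obtain $\gamma=2$ for Lipschitz maps under a signal-to-noise condition, and smaller exponents under mixed smoothness. Their exponents are independent of the dimension, but they point out that the constants need not be.

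For the GMM, the constant is in fact exponential. A mixture of $M$ translates of the noise density carries at most $\log M$ nats of information. Already for $\calG(x)=Lx$, an RMSE of one therefore requires $M\ge e^{-1}(1+L^2)^{d/2}$, however the nodes are chosen. This example only exposes a weakness of one estimator, since $d$ solves identify a linear map. It leaves open whether some other method, perhaps based on adaptive sampling, derivatives or learned densities, has polynomial cost for all smooth maps with a fixed $L$.

\subsection{Our contribution}

We prove that no such method exists. We adopt the cost model of \cite{CHHS}, in which all computation apart from access to $\calG$ is free. The forward maps satisfy $\norm{D^j\calG}\le j!\,L^j$ for all $j\ge1$ and are close in $L^2(\mu)$ to polynomials of degree $p$; see Assumption~\ref{ass:class}. For $L$ above an absolute constant, our results are as follows.
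\begin{itemize}
\item The main result is Theorem~\ref{thm:main}. Suppose an adaptive randomized algorithm selects the better of two designs whenever their EIGs differ by at least $4\,\TOL$, where $1\le\TOL\le d$. Then it evaluates at least
\[
\frac1d\,\varrho^{\,c\min\{p,\;L^2\log\varrho,\;\varrho^{1/600}\}},\qquad \varrho=\frac d{\TOL},
\]
linear functionals of the forward maps, where $c>0$ is an absolute constant.
\item The bound is sharp up to the constant in the exponent when $p\le L^2\log d$. For fixed $L$ and $\TOL\le d^{0.99}$, the complexity is $d^{\Theta(p)}$, and it is attained by computing a full polynomial chaos surrogate (Theorem~\ref{thm:upper} and Corollary~\ref{cor:main}).
\item Without a restriction on the degree, $d^{\Omega(L^2\log d)}$ solves are necessary. Polynomially many solves cannot improve the a priori error bound $\mathcal O(d)$ by any power of $d$ (Corollary~\ref{cor:main}). In particular, the constant in any cost estimate $C\,\TOL^{-\gamma}$ that is valid on this class is superpolynomial in $d$.
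\item The superpolynomial lower bound carries over to the uniform prior on a cube, which is the usual setting of QMC analysis (Corollary~\ref{cor:uniform}).
\end{itemize}
Table~\ref{tab:cost} compares these bounds with the cost of an ordinary expectation.

\begin{table}[h!]
\centering
\small
\caption{Worst-case number of forward solves for unit RMSE under Assumption~\ref{ass:class}, for fixed $L\ge2600$, $p\le L^2\log d$ and large $d$.}
\label{tab:cost}
\begin{tabular}{@{}lll@{}}
\hline
Quantity & Method & Forward solves\\
\hline
$\E^\mu\calG(X)$ & MC & at most $\lceil L^2d\rceil$\\
EIG & GMM surrogate \cite{CHHS}, any nodes & at least $e^{-1}(1+L^2)^{d/2}$\\
EIG & polynomial chaos, Theorem~\ref{thm:upper} & at most $d^{p+5}$\\
EIG & any algorithm, Theorem~\ref{thm:main} & at least $d^{cp-3}$\\
\hline
\end{tabular}
\end{table}

Lower bounds in numerical analysis are often proved by hiding a bump where the algorithm does not look. This cannot work here, because the EIG is stable under $L^2(\mu)$-perturbations of $\calG$ (Lemma~\ref{lem:stability}). We hide a \emph{symmetry} instead. Given two random harmonic polynomials of high degree, it takes many queries to decide whether one is a rotation of the other. We build an experiment in which the sign of one parameter is unidentifiable if this is the case, and partly identifiable otherwise. The main difficulty is to do so with a Lipschitz constant that does not grow with the dimension.

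\subsection{Other related work}

The closest lower bound is due to Goldfeld, Greenewald, Niles-Weed and Polyanskiy \cite{GGNP}. They show that estimating the entropy of a Gaussian convolution from i.i.d.\ samples requires exponentially many samples. Their hard distributions are supported on codebooks, so they are not Lipschitz images of a Gaussian, and the estimator cannot choose where to sample. The limitations on mutual information estimation in \cite{MS} likewise concern passive samples from unrestricted distributions.

For adaptive function evaluations, Holzm\"uller and Bach \cite{HB} study the complexity of log-partition functions of smooth potentials, with constants that may depend on the dimension. The lack of lower bounds for nested expectations that do not come from a one-stage problem is noted in \cite[Section~3.5]{ZChen}. Our bound is of this kind, since MC computes the expectation of a Lipschitz function at polynomial cost. Variational bounds \cite{Foster} and the covariance and Fisher information bounds of \cite{DVZ} can be much cheaper than the EIG itself. Our results limit the worst-case accuracy of all such approximations.

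Several ideas in the proof come from theoretical computer science. Hidden symmetries underlie the classical lower bound for Simon's problem \cite{Simon}, and our testing problem is a continuous analogue of function isomorphism testing \cite{ABCGM}. The connection between statistical distance and entropy difference is familiar from statistical zero knowledge \cite{GV}. Those works concern discrete functions without regularity constraints. The new ingredients here are the smooth constructions of Sections~\ref{sec:orbit} and~\ref{sec:gadget}, which operate at a constant signal-to-noise ratio.

The upper bound is elementary and is included to show sharpness. Polynomial chaos surrogates were used for OED in \cite{HM}, and the projection estimator for Lipschitz functions is analyzed in \cite{BK}.

\subsection{Outline}

Section~\ref{sec:model} defines the information model and proves the upper bound. Section~\ref{sec:orbit} constructs an evidence that depends on a polynomial only up to rotation but distinguishes unrelated polynomials. Section~\ref{sec:gadget} converts the distance between two such evidences into an entropy difference. The lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:conclusion} concludes. The regularity of the constructed maps is verified in Appendix~\ref{app:derivatives}.

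\section{Information model and polynomial chaos estimator}
\label{sec:model}

We write $|\cdot|$ for the Euclidean norm, which for matrices is the Frobenius norm, and $\norm{\cdot}$ for the operator norm of a matrix or a multilinear map. For a random vector $F$, we denote by $\pi[F]$ the density of $F+Z$, where $Z$ is an independent standard Gaussian vector. The total variation distance is $\TV(\pi_1,\pi_2)=\frac12\int|\pi_1-\pi_2|$.

\begin{assumption}
\label{ass:class}
Let $d\ge2$, $L\ge1$ and $p\in\N$. The smooth map $\calG:\R^d\to\R^d$ satisfies the following conditions:
\begin{itemize}
\item[(i)] (dimension-independent regularity) $\norm{D^j\calG(x)}\le j!\,L^j$ for all $x\in\R^d$ and $j\ge1$. In particular, $\calG$ is $L$-Lipschitz.
\item[(ii)] (effective degree) There is a polynomial map $F$ of degree at most $p$ with $\norm{\calG-F}_{L^2(\mu)}\le1/d$.
\end{itemize}
\end{assumption}

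We use the standard notion of an algorithm from information-based complexity \cite{TWW}. A \emph{forward solve} returns $\calG(x;\xi)$ for a chosen pair $(x,\xi)$. A \emph{linear query} returns the value at $(\calG(\,\cdot\,;\xi))_\xi$ of a chosen real linear functional, defined on smooth maps with bounded derivatives. A forward solve amounts to $d$ linear queries, a Jacobian to $d^2$, and an exact Hermite coefficient of one component to a single query. Each query and the final output may depend measurably on a random seed and on all earlier answers. An algorithm with a given budget stops within that budget on every input.

We consider two tasks for maps satisfying Assumption~\ref{ass:class}.
\begin{itemize}
\item $\Mest=\Mest(d,L,p,\TOL)$ is the least positive number of forward solves with which some algorithm estimates $U$ with RMSE at most $\TOL$ for every such map.
\item $\Qsel=\Qsel(d,L,p,\TOL)$ is the least positive number of linear queries with which some algorithm returns the better of two designs $\xi\in\{1,2\}$ with probability at least $2/3$, for every pair of such maps with $|U(1)-U(2)|\ge4\,\TOL$.
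\end{itemize}
If both utilities are estimated with RMSE $\TOL$, Chebyshev's inequality shows that they are ranked incorrectly with probability at most $1/4$. Hence
\begin{equation}
\label{eq:sel-est}
\Qsel\le2d\,\Mest .
\end{equation}
It thus suffices to bound $\Mest$ from above and $\Qsel$ from below. Both bounds use the following form of the Wasserstein continuity of entropy, cf.~\cite{PW}.

\begin{lemma}
\label{lem:stability}
For square-integrable random vectors $F,F'$ in $\R^d$,
\[
\big|\ent(\pi[F])-\ent(\pi[F'])\big|\le\sqrt d\,\big(\E|F-F'|^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Set $\pi=\pi[F]$, $Y=F+Z$ and $\delta^2=\E|F-F'|^2$. Differentiating the convolution gives $\nabla\log\pi(Y)=-\E[Z\mid Y]$ and $-\nabla^2\log\pi(Y)=I-\operatorname{Cov}(F\mid Y)\preceq I$. By Gibbs' inequality and Taylor's formula,
\[
\ent(\pi[F'])\le-\E\log\pi(F'+Z)\le\ent(\pi)+\sqrt d\,\delta+\tfrac12\delta^2 .
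\]
Applying this to $k$ equal steps on the segment from $F$ to $F'$ replaces the last term by $\delta^2/(2k)$. The claim follows by letting $k\to\infty$ and by symmetry.
\end{proof}

Let $H_\beta$, $\beta\in\N_0^d$, be the orthonormal Hermite polynomials. For i.i.d.\ nodes $X_1,\dots,X_M\sim\mu$, define
\[
\widehat\calG=\sum_{\deg H_\beta\le p}\bigg(\frac1M\sum_{i=1}^M\big(\calG(X_i)-\calG(0)\big)H_\beta(X_i)\bigg)H_\beta ,
\]
and let $\widehat J$ be the evidence entropy of the model \eqref{eq:model} with forward map $\widehat\calG$. This estimator uses $M+1$ forward solves.

\begin{theorem}
\label{thm:upper}
If $\calG$ is $L$-Lipschitz and satisfies Assumption~\ref{ass:class}(ii), then
\[
\E|J-\widehat J|^2\le\frac1d+\frac{L^2d\,(d+2p)(d+1)^p}{M}.
\]
In particular, $\Mest\le2L^2d\,(d+2p)(d+1)^p+2$ for $\TOL\ge1$.
\end{theorem}

\begin{proof}
Each of the at most $(d+1)^p$ coefficients of $\widehat\calG$ is an unbiased estimate of the corresponding coefficient of $\calG-\calG(0)$. Its mean squared error is at most
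\[
\frac{L^2}M\,\E^\mu\big[|X|^2H_\beta(X)^2\big]=\frac{L^2}M(d+2\deg H_\beta).
\]
Therefore $\E\norm{\widehat\calG-\calG+\calG(0)}^2_{L^2(\mu)}\le d^{-2}+L^2(d+2p)(d+1)^p/M$. The assertion follows from Lemma~\ref{lem:stability} and the translation invariance of the entropy.
\end{proof}

\section{Evidence that identifies a polynomial up to rotation}
\label{sec:orbit}

The hard forward maps consist of many independent blocks. This section and the next construct one block, using the following parameters.

\begin{assumption}
\label{ass:param}
The integer $r$ exceeds a sufficiently large absolute constant, $q$ is an even integer, and
\[
20\le\kappa\le r^{1/8},\qquad 44\le q\le\min\Big\{r^{1/4},\frac{\kappa^2\log r}{1600}\Big\},\qquad n=r^{16},\qquad m=r^{54}.
\]
\end{assumption}

Inequalities that hold for all large $r$, uniformly in such $\kappa$ and $q$, are used without further comment.

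Let $\calH$ be the space of homogeneous harmonic polynomials of degree $q$ on $\R^r$, with the inner product given by the uniform probability measure on the unit sphere. It contains the multilinear monomials of degree $q$, so
\begin{equation}
\label{eq:N}
N:=\dim\calH\ge\binom rq\ge r^{3q/4}\ge n^2 .
\end{equation}
Fix an orthonormal basis $\psi_1,\dots,\psi_N$. By a \emph{random harmonic} we mean $P=N^{-1/2}\sum_kg_k\psi_k$ with $g\sim\mathcal N(0,I_N)$.

We need three classical facts \cite[Chapter~2]{AH}. First, the orthogonal group $O(r)$ acts irreducibly and isometrically on $\calH$. Second, $\E P(\theta)P(\theta')=C_q(\theta\cdot\theta')$ for unit vectors $\theta,\theta'$, where $C_q$ is the Gegenbauer polynomial normalized by $C_q(1)=1$. It follows that $|C_q|\le1$ on $[-1,1]$, and that $\E\,C_q(\theta\cdot\theta')^2=1/N$ if $\theta$ is uniformly distributed. Third, $C_q(t)=\E(t+iu\sqrt{1-t^2})^q$, where $u$ is one coordinate of a uniform unit vector in $\R^{r-1}$. The second $u$-derivative of the last integrand has modulus at most $q^2$. Since $\E u=0$ and $\E u^2=1/(r-1)$, we obtain
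\begin{equation}
\label{eq:gegenbauer}
|C_q(t)-t^q|\le q^2/r,\qquad t\in[-1,1].
\end{equation}

For $P\in\calH$ and a matrix $X\in\R^{n\times r}$ with rows $x_1,\dots,x_n$, define
\begin{equation}
\label{eq:A}
A_P(X)=\Big(\frac{\kappa}{\sqrt n}XX^\top,\ \big(r^{-4}P(x_a/\sqrt r)\big)_{a=1}^n\Big)\in\R^{n^2+n}.
\end{equation}
Let $\pi_P=\pi[A_P(X)]$, where $X$ has i.i.d.\ standard Gaussian entries. For $R\in O(r)$ we have $A_{P\circ R}(X)=A_P(XR^\top)$, and hence
\begin{equation}
\label{eq:invariance}
A_{P\circ R}(X)\text{ and }A_P(X)\text{ have the same law.}
\end{equation}
Our goal is to show that, in contrast, independent random harmonics give noticeably different evidences. This requires two auxiliary results. The first says that the noisy Gram matrix determines $X$ approximately, up to rotation. Its proof is a standard argument from principal component analysis, cf.~\cite{VL}.

\begin{lemma}
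\label{lem:pca}
Let $\lambda\ge4$ and $l\ge16\lambda^2k$. Let $X\in\R^{l\times k}$ and $Z\in\R^{l\times l}$ be independent standard Gaussian matrices. There is a measurable function $\widehat X$ of $Y=\lambda XX^\top/\sqrt l+Z$ such that $\widehat X^\top\widehat X=lI$ and
\[
\min_{R\in O(k)}|\widehat XR-X|\le\frac{12}\lambda\sqrt{lk}
\]
with probability at least $1-3\exp(-l/(32\lambda^2))$.
\end{lemma}

\begin{proof}
By \cite[Theorem~II.13]{DS}, the largest singular value of an $l\times k$ standard Gaussian matrix exceeds $\sqrt l+\sqrt k+t$ with probability at most $e^{-t^2/2}$, and the smallest falls below $\sqrt l-\sqrt k-t$ with at most the same probability. With the stated probability, $\norm Z\le3\sqrt l$ and all singular values of $X$ are therefore within $\sqrt l/(2\lambda)$ of $\sqrt l$. In particular, their squares are at least $3l/4$. We work on this event.

Let $\widehat O$ maximize $\langle Y,\widehat O\widehat O^\top\rangle$ among $l\times k$ matrices with orthonormal columns, and set $\widehat X=\sqrt l\,\widehat O$. Let $O=X(X^\top X)^{-1/2}$, let $s_i\in[0,1]$ be the singular values of $\widehat O^\top O$, and put
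\[
\delta^2=|(I-\widehat O\widehat O^\top)O|^2=\sum_i(1-s_i^2).
\]
The matrix $\widehat O\widehat O^\top-OO^\top$ has rank at most $2k$ and Frobenius norm $\sqrt2\,\delta$. The optimality of $\widehat O$ thus yields
\[
\tfrac34\lambda\sqrt l\,\delta^2\le\frac\lambda{\sqrt l}\,|(I-\widehat O\widehat O^\top)X|^2\le\langle Z,\widehat O\widehat O^\top-OO^\top\rangle\le6\sqrt{lk}\,\delta ,
\]
so that $\delta\le8\sqrt k/\lambda$. Finally, $\min_R|\widehat OR-O|^2=2\sum_i(1-s_i)\le2\delta^2$ and $|\sqrt l\,O-X|\le\sqrt{lk}/(2\lambda)$. The claim follows because $8\sqrt2+\frac12<12$.
\end{proof}

The second result bounds a supremum by a high moment, following Barvinok \cite{Barvinok}.

\begin{lemma}
\label{lem:sup}
Let $f$ be a centered Gaussian process on $O(r)$ whose paths are polynomials of degree at most $q$ in the matrix entries. If $\E f(R)^2\le\sigma^2$ for all $R$, then $\E\max_R|f(R)|^{2j}\le(r^3\sigma)^{2j}$ for $j=r^2$.
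\end{lemma}

\begin{proof}
The restrictions to $O(r)$ of polynomials of degree at most $jq$ form a translation-invariant space of dimension $D\le(jq+1)^j$. For a basis that is orthonormal with respect to the Haar probability measure, the sum of the squares of the basis functions is invariant and hence equal to $D$. By the Cauchy--Schwarz inequality, every $h$ in this space satisfies $\max h^2\le D\int h^2\,\rd R$. Taking $h=f^j$ and using $\E f(R)^{2j}\le j^j\sigma^{2j}$, we get $\E\max f^{2j}\le((jq+1)j\sigma^2)^j\le(r^6\sigma^2)^j$.
\end{proof}

Write $\norm P_\infty$ for the maximum of $|P|$ on the unit sphere. For a random harmonic $P$, Lemma~\ref{lem:sup} with $f(R)=P(Re_1)$ gives
\begin{equation}
\label{eq:supP}
\E\norm P_\infty^4\le r^{12},\qquad \Prob\big(\norm P_\infty>2r^3\big)\le4^{-r^2}.
\end{equation}

\begin{proposition}
\label{prop:orbit}
Under Assumption~\ref{ass:param}, independent random harmonics $P,P'$ satisfy
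\[
\E\,\TV(\pi_P,\pi_{P'})\ge\tfrac18r^{-16}.
\]
\end{proposition}

\begin{proof}
Write a data vector as $y=(y_0,h)$ with $y_0\in\R^{n\times n}$ and $h\in\R^n$. Compute $\widehat X$ from $y_0$ by Lemma~\ref{lem:pca} with $(l,k,\lambda)=(n,r,\kappa)$. Let $\widehat\theta_a$ be the direction of its $a$th row, or a fixed unit vector if that row vanishes. We use the statistic
\[
T_P(y)=\max_{R\in O(r)}\frac1n\sum_{a=1}^nh_a\,P(R^\top\widehat\theta_a).
\]
Set $\theta_a=x_a/|x_a|$ and $w_a=(|x_a|^2/r)^{q/2}$. Under $\pi_P$, we have $h_a=r^{-4}w_aP(\theta_a)+z_a$ with standard Gaussian $z_a$. The moments of the $\chi^2$-distribution give $\E w_a\ge1$, $\E w_a^2\le e^{q^2/r}$ and $\E w_a^4\le e^{4q^2/r}\le2$. In particular,
\begin{equation}
\label{eq:w}
\E|w_a-1|\le(e^{q^2/r}-1)^{1/2}\le2r^{-1/4}.
\end{equation}
The expectations below include the randomness of $P$ and $P'$.

\emph{Data generated from $\pi_P$.} Let $R_*$ minimize $|\widehat XR-X|$, and set $t_a=\theta_a\cdot R_*^\top\widehat\theta_a$. The triple $(X,\widehat X,R_*)$ is independent of $P$ and of the $z_a$. Choosing $R=R_*$ in $T_P$ and using \eqref{eq:gegenbauer} and \eqref{eq:w}, we obtain
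\begin{equation}
\label{eq:signal}
\E T_P\ge\frac{r^{-4}}n\sum_a\E\big[w_aC_q(t_a)\big]\ge r^{-4}\Big(\frac1n\sum_a\E t_a^q-3r^{-1/4}\Big).
\end{equation}
The squared distance from $x_a$ to the line spanned by $R_*^\top\widehat\theta_a$ is $|x_a|^2(1-t_a^2)$. Hence $\sum_a|x_a|^2(1-t_a^2)\le|\widehat XR_*-X|^2$. Moreover, $\Prob(|x_a|^2<0.9r)\le200/r$ by Chebyshev's inequality. Lemma~\ref{lem:pca} now gives
\[
\frac1n\sum_a\E(1-t_a^2)\le\frac{144}{0.9\kappa^2}+\frac{200}r+3e^{-n/(32\kappa^2)}\le\frac{200}{\kappa^2}\le\frac12 .
\]
Since $q$ is even, Jensen's inequality and Assumption~\ref{ass:param} yield
\begin{equation}
\label{eq:damping}
\frac1n\sum_a\E t_a^q\ge\Big(1-\frac{200}{\kappa^2}\Big)^{q/2}\ge e^{-200q/\kappa^2}\ge r^{-1/8}.
\end{equation}
By \eqref{eq:signal}, we conclude that $\E T_P\ge\frac12r^{-4-1/8}$.

\emph{Data generated from $\pi_{P'}$.} Now $P$ is independent of $y$. Given $y$, the function maximized in $T_P$ is a process as in Lemma~\ref{lem:sup}, with the constant variance
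\[
\sigma^2(y)=\frac1{n^2}\sum_{a,a'}h_ah_{a'}\,C_q(\widehat\theta_a\cdot\widehat\theta_{a'}).
\]
We have $\E[h_ah_{a'}\mid X,y_0]=r^{-8}w_aw_{a'}C_q(\theta_a\cdot\theta_{a'})+\delta_{aa'}$. For $a\ne a'$, the variables $w_a,w_{a'},\theta_a,\theta_{a'}$ are independent and $\E|C_q(\theta_a\cdot\theta_{a'})|\le N^{-1/2}$. Using $|C_q|\le1$ and \eqref{eq:N}, we get
\[
\E\sigma^2(y)\le\frac{1+2r^{-8}}n+\frac{2r^{-8}}{\sqrt N}\le\frac2n .
\]
Lemma~\ref{lem:sup} therefore gives $\E T_P\le r^3\sqrt{2/n}=\sqrt2\,r^{-5}$.

\emph{Comparison.} The two expectations differ by at least $r^{-5}$. In both cases, $h_a$ is centered Gaussian with variance $1+r^{-8}w_a^2$ given $X$, so $\E h_a^4\le4$. As $T_P^2\le\norm P_\infty^2\,n^{-1}\sum_ah_a^2$, the Cauchy--Schwarz inequality and \eqref{eq:supP} show that $\E T_P^2\le2r^6$ in both cases. Consequently,
\[
r^{-10}\le\Big(\E\int|T_P|\,|\pi_P-\pi_{P'}|\Big)^2\le\E\int T_P^2\,(\pi_P+\pi_{P'})\cdot\E\int|\pi_P-\pi_{P'}|\le8r^6\,\E\,\TV(\pi_P,\pi_{P'}),
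\]
which completes the proof.
\end{proof}

\begin{remark}
Inequality \eqref{eq:damping} explains the exponent $L^2\log d$. The noise damps a harmonic of degree $q$ only by a factor $e^{-\mathcal O(q/\kappa^2)}$. Polynomially many rows compensate for this as long as $q=\mathcal O(\kappa^2\log r)$, while the number of unknown coefficients is $r^{\Omega(q)}$.
\end{remark}

\section{From distance between evidences to differential entropy}
\label{sec:gadget}

Write $A=A_P(X)$ and $A'=A_{P'}(X')$ for independent standard Gaussian matrices $X,X'$. The usual way to compare two distributions by an entropy is to mix them. A forward map that switches between $A$ and $A'$ according to the sign of one parameter would, however, have a Lipschitz constant of order $|A-A'|$, which grows with $r$. We therefore store the switch in the overall sign of a long Gaussian vector $V$.

For $X,X'\in\R^{n\times r}$, $V\in\R^m$, $t\in\R^4$ and $\xi\in\{1,2\}$, define
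\begin{equation}
\label{eq:F}
F_\xi(X,X',V,t)=\Big(\frac{24}{\sqrt m}VV^\top,\ \frac{24}{\sqrt m}VV^\top,\ 2(A+A'),\ \frac2{\sqrt m}(A-A')V^\top,\ \frac{\phi_\xi(t)}{r\sqrt m}V\Big),
\end{equation}
where
\[
\phi_1(t)=\tfrac12(t_1^2+t_2^2-t_3^2-t_4^2),\qquad\phi_2(t)=\tfrac12(t_1^2+t_2^2).
\]
The first component is repeated so that it is observed twice with independent noise. The map $F_\xi$ is a polynomial of degree at most $q+1$, and it depends affinely on $(P,P')$. Its output dimension $d_0$ satisfies $d_0\le3r^{108}$ and exceeds its input dimension. For standard Gaussian inputs, set
\[
\Delta(P,P')=\ent(\pi[F_1])-\ent(\pi[F_2]).
\]

\begin{proposition}
\label{prop:gadget}
Under Assumption~\ref{ass:param}, we have $0\le\Delta\le\log2$. Moreover,
\begin{itemize}
\item[(i)] $\Delta(P,P\circ R)=0$ for all $P\in\calH$ and $R\in O(r)$;
\item[(ii)] $\E\,\Delta(P,P')\ge\frac12r^{-36}$ for independent random harmonics $P,P'$.
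\end{itemize}
\end{proposition}

\begin{proof}
Fix $P,P'$ and write the data as $(y_1,\dots,y_5)$ according to \eqref{eq:F}. Let $\pi^+=\pi[F_2]$, and let $\pi^-$ be its image under $y_5\mapsto-y_5$. The variable $\phi_2(t)$ is standard exponential. The variable $\phi_1(t)$ is a difference of two independent copies of it, and thus has the law of a standard exponential variable with an independent uniform sign. Hence $\pi[F_1]=\frac12(\pi^++\pi^-)$. Since $\pi^+$ and $\pi^-$ have the same entropy,
\[
\Delta=\tfrac12D_{\rm KL}(\pi^+,\pi[F_1])+\tfrac12D_{\rm KL}(\pi^-,\pi[F_1]),
\]
where $D_{\rm KL}$ is the Kullback--Leibler divergence. This gives $0\le\Delta\le\log2$ and, by Pinsker's inequality,
\begin{equation}
\label{eq:pinsker}
\Delta\ge\tfrac12\TV(\pi^+,\pi^-)^2 .
\end{equation}

If $P'=P\circ R$, then $A$ and $A'$ are i.i.d.\ by \eqref{eq:invariance}. The substitution $(A,A',V)\mapsto(A',A,-V)$ preserves their joint law, fixes the first four components of \eqref{eq:F}, and changes the sign of the fifth. Thus $\pi^+=\pi^-$, which proves (i).

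To prove (ii), we build a test between $\pi^+$ and $\pi^-$. We first estimate $V$ up to sign. Apply Lemma~\ref{lem:pca} to $y_1$ with $(l,k,\lambda)=(m,1,24)$, and normalize the result to a unit vector $v$. Set $\alpha=v\cdot V/\sqrt m$. The event $B=\{|\alpha|\ge\frac12\}$ satisfies $\Prob(B^c)\le3e^{-m/18432}$. The law of $\alpha$ is symmetric, because $y_1$ is even in $V$.

The second observation determines $|\alpha|$ accurately. Indeed,
\[
\frac{v^\top y_2v}{24\sqrt m}=\alpha^2+\frac\zeta{24\sqrt m},\qquad\zeta\sim\mathcal N(0,1).
\]
Let $\widehat\alpha\ge\frac12$ be the square root of the maximum of this quantity and $\frac14$, and put $\beta=\alpha/\widehat\alpha$. On $B$,
\begin{equation}
\label{eq:beta}
\big|1-|\beta|\big|\le2\big|\widehat\alpha-|\alpha|\big|\le2|\widehat\alpha^2-\alpha^2|\le\frac{|\zeta|}{12\sqrt m}.
\end{equation}

Next, form $\frac14(y_3+y_4v/\widehat\alpha)$. Given $\mathcal E=(V,y_1,y_2)$, its noise is isotropic Gaussian with the known variance $(1+\widehat\alpha^{-2})/16<1$. Adding independent Gaussian noise to raise this variance to one, we obtain
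\[
\widetilde y=\frac{1+\beta}2A+\frac{1-\beta}2A'+\widetilde Z,
\]
where $\widetilde Z$ is standard Gaussian and independent of $(A,A')$ given $\mathcal E$. Shifting a standard Gaussian vector by $u$ changes its law by at most $|u|/2$ in total variation. The conditional law of $\widetilde y$ is therefore within distance
\begin{equation}
\label{eq:closeness}
\tfrac14\big|1-|\beta|\big|\;\E|A-A'|
\end{equation}
of $\pi_P$ if $\alpha>0$, and of $\pi_{P'}$ if $\alpha<0$.

Let $S=\{\pi_P>\pi_{P'}\}$ and consider the randomized statistic $\Psi=\sign(v\cdot y_5)\,\mathbf 1_S(\widetilde y)$. It is odd in $y_5$ and bounded by one, so $\TV(\pi^+,\pi^-)\ge\E^{\pi^+}\Psi$. Under $\pi^+$, its two factors are independent given $\mathcal E$, and the first has the conditional mean
\[
\chi(\alpha)=\E\big[\sign(\alpha\phi_2(t)/r+z)\mid\alpha\big],\qquad z\sim\mathcal N(0,1).
\]
The function $\chi$ is odd and increasing, and
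\[
\chi(\tfrac12)\ge\Prob(\phi_2(t)\ge1)\,\Prob\big(|z|\le\tfrac1{2r}\big)\ge\frac1{8r}.
\]
Combining the symmetry of $\alpha$ with \eqref{eq:beta} and \eqref{eq:closeness}, we arrive at
\begin{align*}
\TV(\pi^+,\pi^-)&\ge\tfrac12\E\big[\chi(|\alpha|)\mathbf 1_B\big]\,\TV(\pi_P,\pi_{P'})-\Prob(B^c)-\frac{\E|A-A'|}{\sqrt m}\\
&\ge\frac{\TV(\pi_P,\pi_{P'})}{16r}-\frac{1+\E|A-A'|}{\sqrt m}.
\end{align*}

It remains to average over independent random harmonics. In that case $\E|A|^2=\kappa^2r(n+r+1)+r^{-8}n\,\E w_1^2\le r^{18}$. By Proposition~\ref{prop:orbit},
\[
\E\,\TV(\pi^+,\pi^-)\ge\frac{r^{-17}}{128}-\frac{1+2r^9}{r^{27}}\ge r^{-18}.
\]
Assertion (ii) follows from \eqref{eq:pinsker} and Jensen's inequality.
\end{proof}

The polynomials $F_\xi$ are not globally Lipschitz. This is repaired by a smooth cutoff of the input, constructed in Appendix~\ref{app:derivatives}.

\begin{proposition}
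\label{prop:cutoff}
Under Assumption~\ref{ass:param}, there is a smooth bounded map $\Theta$ of the input space into itself, with bounded derivatives and independent of $P$, $P'$ and $\xi$, such that the following holds. If $\norm P_\infty,\norm{P'}_\infty\le2r^3$, then
\[
\norm{D^j(F_\xi\circ\Theta)}\le j!\,(130\kappa)^j\quad\text{for all }j\ge1,\qquad\norm{F_\xi\circ\Theta-F_\xi}_{L^2}\le\exp(-r^{1/3}),
\]
where the $L^2$-norm refers to the standard Gaussian measure.
\end{proposition}

\section{Lower bounds for adaptive algorithms}
\label{sec:lower}

We now take $b$ blocks and compare two distributions for the polynomials $(P_i,P_i')_{i=1}^b$. Under $\Prob_1$, all $2b$ polynomials are independent random harmonics. Under $\Prob_0$, the $P_i$ are independent random harmonics and $P_i'=P_i\circ R_i$, where the $R_i$ are independent and Haar distributed on $O(r)$.

\begin{lemma}
\label{lem:queries}
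Suppose an adaptive randomized algorithm evaluates $Q\ge1$ linear functionals of $(P_i,P_i')_{i=1}^b$. Then the probabilities under $\Prob_0$ and $\Prob_1$ of any event determined by its output differ by at most $16\,Q^2b^{3/2}N^{-1/2}$.
\end{lemma}

\begin{proof}
We may condition on the random seed. We may also assume $k:=2Q\le N$, since the bound is trivial otherwise. Let $g_i,g_i'\in\R^N$ be the coefficient vectors of $P_i,P_i'$. Under $\Prob_0$, we have $g_i'=T_ig_i$, where $T_i$ is the orthogonal matrix of $P\mapsto P\circ R_i$. For a unit vector $e$, the matrix $\E[T_iee^\top T_i^\top]$ is symmetric, has trace one and commutes with the action of $O(r)$. By irreducibility it equals $I/N$. Thus
\begin{equation}
\label{eq:schur}
\E\langle T_ie,e'\rangle^2=1/N\qquad\text{for all unit vectors }e,e'.
\end{equation}

We give the algorithm a stronger oracle. In round $j=1,\dots,k$, it chooses for each block $i$ a unit vector $e_{ij}$ orthogonal to $e_{i1},\dots,e_{i,j-1}$, and receives all the numbers $\langle g_i,e_{ij}\rangle$ and $\langle g_i',e_{ij}\rangle$. By Gram--Schmidt orthogonalization, two rounds suffice to answer one original query. Let $\omega\in\R^{2bk}$ be the list of answers. It determines the vectors $e_{ij}=e_{ij}(\omega)$. Under $\Prob_1$, the vector $\omega$ has the standard Gaussian density $\varphi$.

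Consider now $\Prob_0$ with $R=(R_1,\dots,R_b)$ fixed. For a given $\omega$, let $\Sigma=\Sigma(\omega,R)$ be the covariance matrix that the answers would have if the vectors $e_{ij}(\omega)$ had been fixed in advance. After ordering the answers by block, $E=\Sigma-I$ is block diagonal with blocks
\[
\begin{pmatrix}0&E_i\\E_i^\top&0\end{pmatrix},\qquad (E_i)_{jj'}=\langle T_ie_{ij}(\omega),e_{ij'}(\omega)\rangle .
\]
For every fixed $\omega$, identity \eqref{eq:schur} gives
\begin{equation}
\label{eq:E}
\E^R\norm E\le\Big(\sum_i\E^R|E_i|^2\Big)^{1/2}=k\sqrt{b/N}.
\end{equation}

By induction over the rounds, the conditional law of $(g_i)_i$ given the earlier answers is the standard Gaussian measure conditioned on the corresponding linear equations. The next answers therefore have the same conditional law as in the experiment with fixed vectors. Multiplying the conditional densities shows that, on the set where $\Sigma(\omega,R)$ is invertible, the law of $\omega$ has the density
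\[
\varphi(\omega)\,(\det\Sigma)^{-1/2}\exp\!\big(-\tfrac12\omega^\top(\Sigma^{-1}-I)\omega\big).
\]
If $\norm E\le\frac12$, then $\norm{\Sigma^{-1}-I}\le2\norm E$, and $\det\Sigma\le1$ by Hadamard's inequality. The density is then at least $\varphi(\omega)(1-\norm E\,|\omega|^2)$. If $\norm E>\frac12$, we use the lower bound $0\ge\varphi(\omega)(1-2\norm E)$. Averaging over $R$ and applying \eqref{eq:E}, we find for every measurable set $S$ that
\[
\Prob_1(\omega\in S)-\Prob_0(\omega\in S)\le\int\varphi(\omega)\,(2+|\omega|^2)\,\E^R\norm E\,\rd\omega\le(2+2bk)\,k\sqrt{b/N}\le\frac{16\,Q^2b^{3/2}}{\sqrt N}.
\]
The same estimate for the complement of $S$ completes the proof.
\end{proof}

\subsection{Gaussian prior}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $p\in\N$, $L\ge2600$ and $1\le\TOL\le d$, and set
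\[
\varrho=\frac d\TOL,\qquad s=\min\big\{p,\ L^2\log\varrho,\ \varrho^{1/600}\big\}.
\]
Then
\[
\Qsel\ge\frac{\varrho^{\,cs}}{d}\qquad\text{and}\qquad\Mest\ge\frac{\varrho^{\,cs}}{2d^2}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:sel-est}, it suffices to prove the first inequality. We may assume $\varrho^{cs}>d$. As $\varrho\le d$, this implies $s>1/c$. By taking $c$ small, we can thus make $s$, $p$ and $\varrho$ larger than any given constant.

\emph{Parameters.} Set $r=\lfloor\varrho^{1/150}\rfloor$ and $\kappa=\min\{L/130,r^{1/8}\}$. Let $q$ be the largest even integer not exceeding
\[
\min\{p-1,\ r^{1/4},\ \kappa^2(\log r)/1600\}.
\]
For large $s$, we have $q\ge c_1s$ with an absolute constant $c_1>0$. If $c$ is small enough, Assumption~\ref{ass:param} therefore holds and
\begin{equation}
\label{eq:rq}
r^{q/6}\ge\varrho^{\,cs}>d.
\end{equation}
In particular, $\log d\le r^{1/4}\log r$. Take $b=\lfloor d/(2d_0)\rfloor$ blocks. Since $d\ge r^{150}\,\TOL$, we have $b\ge d/(12r^{108})$ and
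\begin{equation}
\label{eq:b}
\tfrac12\,b\,r^{-36}\ge200\,\TOL .
\end{equation}

\emph{Forward maps.} Split $\R^d$ into $b$ groups of $d_0$ coordinates and a remainder of $d'\ge d/2$ coordinates. On group $i$, let $\calG(\,\cdot\,;\xi)$ act as the map $F_\xi\circ\Theta$ built from $(P_i,P_i')$, ignoring the surplus input coordinates. On the remainder, let $\calG(\,\cdot\,;1)$ vanish and let $\calG(\,\cdot\,;2)$ be multiplication by the number $a\in(0,1]$ defined by
\[
\tfrac12d'\log(1+a^2)=10\,\TOL .
\]
Both maps depend affinely on $(P_i,P_i')_{i=1}^b$. A linear query to them is thus, up to a known constant, a query as in Lemma~\ref{lem:queries}.

By \eqref{eq:supP}, under both $\Prob_0$ and $\Prob_1$ all the polynomials have maximum norm at most $2r^3$ with probability at least $1-2d\,4^{-r^2}\ge0.99$. Suppose this is the case. For a map acting separately on disjoint groups of coordinates, the norm of the $j$th derivative is at most the largest of the norms for the groups. Proposition~\ref{prop:cutoff} and $130\kappa\le L$ thus give Assumption~\ref{ass:class}(i). Removing the cutoffs changes $\calG(\,\cdot\,;\xi)$ by at most $\sqrt b\exp(-r^{1/3})\le1/d$ in $L^2(\mu)$, and leaves a polynomial of degree at most $q+1\le p$. Hence Assumption~\ref{ass:class}(ii) holds as well.

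\emph{Utilities.} The entropy is additive over independent groups, and by Lemma~\ref{lem:stability} the cutoffs change each $J(\xi)$ by at most $d^{-1/2}$. Therefore
\[
\Big|U(1)-U(2)-\sum_{i=1}^b\Delta(P_i,P_i')+10\,\TOL\Big|\le1 .
\]
Under $\Prob_0$, the sum vanishes by Proposition~\ref{prop:gadget}(i), so $U(2)-U(1)\ge9\,\TOL$. Under $\Prob_1$, its terms are independent and lie in $[0,1]$, so its variance is at most its mean. By Proposition~\ref{prop:gadget}(ii) and \eqref{eq:b}, the mean is at least $200\,\TOL$. Chebyshev's inequality shows that the sum falls below half of its mean with probability at most $0.02$. Outside this event, $U(1)-U(2)\ge89\,\TOL$.

Altogether, with probability at least $0.97$ the two maps are an admissible input for the selection task, with design $2$ the better one under $\Prob_0$ and design $1$ the better one under $\Prob_1$. A successful algorithm thus returns design $1$ with probability more than $0.64$ under $\Prob_1$ and less than $0.36$ under $\Prob_0$. Lemma~\ref{lem:queries} gives $16\,\Qsel^2\,b^{3/2}N^{-1/2}\ge\frac14$. Using $8b\le d$, \eqref{eq:N} and \eqref{eq:rq}, we conclude that
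\[
\Qsel\ge\frac{N^{1/4}}{8b^{3/4}}\ge\frac{r^{3q/16}}d\ge\frac{\varrho^{\,cs}}d .\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:main}
Let $L\ge2600$ and $\delta\in(0,1]$, and let $c$ be as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[(i)] If $L\le d$, $p\le\min\{L^2\log d,\,d^{\delta/600}\}$ and $1\le\TOL\le d^{1-\delta}$, then
\[
d^{\,c\delta^2p-3}\le\Mest\le d^{\,p+5}\qquad\text{and}\qquad d^{\,c\delta^2p-1}\le\Qsel\le d^{\,p+7}.
\]
\item[(ii)] If $p\ge L^2\log d$, $1\le\TOL\le d^{1-\delta}$ and $d$ is large in terms of $L$ and $\delta$, then
\[
\min\{\Mest,\Qsel\}\ge d^{\,c\delta^2L^2\log d-3}.
\]
\item[(iii)] Let $k\ge1$ and $p\ge L^2\log d$. If $d$ is large in terms of $L$ and $k$, then every algorithm that uses at most $d^k$ forward solves has worst-case RMSE at least
\[
d\,\exp\!\Big(-\frac1L\sqrt{\frac{(k+3)\log d}{c}}\,\Big)=d^{1-o(1)} .
\]
\end{itemize}
\end{corollary}

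\begin{proof}
In (i) and (ii) we have $\varrho\ge d^\delta$, with $s\ge\delta p$ and $s\ge\delta L^2\log d$, respectively. The lower bounds follow from Theorem~\ref{thm:main}. The upper bounds follow from Theorem~\ref{thm:upper} and \eqref{eq:sel-est}, since $(d+1)^p\le e\,d^p$ for $p\le d$. For (iii), let $\TOL$ be the displayed quantity. For large $d$, we have $\TOL\ge1$ and $s=L^2\log\varrho$. Hence $\varrho^{cs}=d^{k+3}$ and $\Mest>d^k$.
\end{proof}

\subsection{Uniform prior}

Although the construction uses the rotation invariance of the Gaussian prior, the lower bound does not depend on it.

\begin{corollary}
\label{cor:uniform}
Let $L\ge2600$ and $1\le\TOL\le d/2$. There is $K=\mathcal O(L^2d^3)$ such that the following holds for the uniform prior on $[0,1]^K$. Suppose an algorithm estimates the EIG with RMSE at most $\TOL$ for every smooth $\calG:[0,1]^K\to\R^d$ with
\begin{equation}
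\label{eq:mixed}
|\partial^\tau\calG(x)|\le j!\,(4L)^{j}\qquad\text{for all $x$ and all multi-indices $\tau$ of order $j\ge1$.}
\end{equation}
Then it makes at least $\frac12\Qsel(d,L,p,2\,\TOL)$ linear queries, for every $p$. For fixed $L$ and $\TOL\le d^{0.99}$, it thus needs $d^{\Omega(L^2\log d)}$ forward solves.
\end{corollary}

\begin{proof}
Let $K=kd$ and define $S:[0,1]^K\to\R^d$ by $S(x)_i=\sqrt{12/k}\,\sum_{j=1}^k(x_{ij}-\frac12)$. By \cite{Rio}, a standardized sum of $k$ i.i.d.\ variables with finite fourth moment is at quadratic Wasserstein distance $\mathcal O(k^{-1/2})$ from $\mathcal N(0,1)$. For uniform $x$, we can therefore couple $S(x)$ with $X\sim\mu$ so that $\E|S(x)-X|^2\le Cd/k$. Choose $k=\lceil CL^2d^2\rceil$.

If $\calG$ satisfies Assumption~\ref{ass:class}, then $\calG\circ S$ satisfies \eqref{eq:mixed}, because $\norm{DS}=\sqrt{12}<4$. By Lemma~\ref{lem:stability}, the EIGs of $\calG\circ S$ and $\calG$ under their respective priors differ by at most $1\le\TOL$. Linear queries to $\calG\circ S$ are linear queries to $\calG$. The given algorithm thus estimates the EIG of $\calG$ with RMSE at most $2\,\TOL$, and two runs solve the selection task as in \eqref{eq:sel-est}.
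\end{proof}

\begin{remark}
Condition \eqref{eq:mixed} implies mixed smoothness of every order. Corollary~\ref{cor:uniform} thus shows that the dimension dependence of the QMC constants observed in \cite{CHHS} cannot be reduced to a polynomial one by any change of method. This is consistent with the estimates of \cite{KS}, which are independent of the parameter dimension. They assume derivative bounds with summable weights, and their constants depend on the data dimension.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have shown that Gaussian noise, a Gaussian or uniform prior, and dimension-independent smoothness do not make Bayesian OED tractable in the number of forward solves. Even a rough comparison of two designs can require $d^{\Omega(L^2\log d)}$ solves. For maps of effective degree $p\le L^2\log d$, building a complete surrogate is optimal up to a constant in the exponent. Guarantees of polynomial cost must therefore rest on further structure, such as a low effective dimension or an identifiability condition that excludes hidden symmetries.

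The results concern the worst case and large dimensions, and we have not optimized the constants, which are far from practical values. We make no claim for $L<2600$. For $p$ much larger than $L^2\log d$, the upper and lower bounds proved here no longer match.

\appendix

\section{On derivatives of the forward maps}
\label{app:derivatives}

\begin{proof}[Proof of Proposition~\ref{prop:cutoff}]
Let $\Omega$ be the set of inputs $u=(X,X',V,t)$ such that
\[
\norm X,\norm{X'}\le3\sqrt n,\qquad|x_a|,|x_a'|\le(1+\kappa^{-2})\sqrt r\ \text{ for all }a,\qquad|V|\le3\sqrt m,\qquad|t|\le\sqrt r .
\]
It is compact and convex and contains the origin. Let $\Pi$ be the Euclidean projection onto $\Omega$, which is $1$-Lipschitz, and define
\[
\Theta(u)=\E\,\Pi(u+W/\kappa)\in\Omega,\qquad W\sim\mathcal N(0,I).
\]
For unit vectors $h_1,\dots,h_j$, Gaussian integration by parts gives
\[
D^j\Theta(u)[h_1,\dots,h_j]=\kappa^{j-1}\,\E\big[D\Pi(u+W/\kappa)h_1\,H\big],
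\]
where $H$ is the Wick product of $W\cdot h_2,\dots,W\cdot h_j$. As $\E H^2\le(j-1)!$, we obtain
\begin{equation}
\label{eq:Theta}
\norm{D^j\Theta}\le\kappa^{j-1}(j-1)!\,.
\end{equation}

\emph{Derivatives of $F_\xi$ on $\Omega$.} By Banach's theorem \cite{Banach}, the symmetric $q$-linear form associated with $P$ has norm $\norm P_\infty$. Hence $\norm{D^jP(x)}\le q^j\norm P_\infty|x|^{q-j}$ for $0\le j\le q$. For $|x|\le(1+\kappa^{-2})\sqrt r$, the function $x\mapsto r^{-4}P(x/\sqrt r)$ and all its derivatives are therefore bounded by
\[
r^{-4}\cdot2r^3\cdot e^{q/\kappa^2}\le2r^{-1+1/1600}\le1 .
\]
The map $X\mapsto\kappa XX^\top/\sqrt n$ has first derivative of norm at most $6\kappa$ on $\Omega$, and second derivative of norm at most $2\kappa/\sqrt n$. On $\Omega$, we thus have $\norm{D^jA}\le7\kappa$ for $j\ge1$ and $|A|\le9\kappa\sqrt{nr}+\sqrt n\le r^9$. The same holds for $A'$.

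Derivatives of $F_\xi$ of order above $q+1$ vanish. For $1\le j\le q+1$, the product rule bounds the $j$th derivatives of the five components in \eqref{eq:F} on $\Omega$ by
\[
144,\qquad144,\qquad28\kappa,\qquad84\kappa+\frac{4jr^9}{\sqrt m},\qquad1,
\]
respectively. For the last one we used $|\phi_\xi|\le r/2$, $|\nabla\phi_\xi|\le\sqrt r$ and $\norm{D^2\phi_\xi}\le1$. Since $\kappa\ge20$, it follows that $\norm{D^jF_\xi}\le130\kappa$ on $\Omega$ for all $j\ge1$. Fa\`a di Bruno's formula and \eqref{eq:Theta} now give
\[
\norm{D^j(F_\xi\circ\Theta)}\le130\kappa\cdot\kappa^{j-1}\sum_{\mathcal P}\prod_{I\in\mathcal P}(\#I-1)!=130\,\kappa^j\,j!\,,
\]
where $\mathcal P$ runs over the partitions of $\{1,\dots,j\}$. The sum equals $j!$ because it counts permutations by their cycles. This proves the first claim.

\emph{Effect of the cutoff.} Below, $C$ denotes absolute constants. Let $u$ be standard Gaussian and $\widetilde u=u+W/\kappa$. The entries of $\widetilde u$ have standard deviation $\sigma=\sqrt{1+\kappa^{-2}}$, and $\sigma-1\ge\kappa^{-2}/3$. By Gaussian concentration, each of the $2n$ row constraints in $\Omega$ fails for $\widetilde u$ with probability at most
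\[
\exp\!\big(-\tfrac12(\sigma-1)^2r\big)\le\exp(-\sqrt r/18).
\]
Each of the other four constraints fails with probability at most $e^{-r/4}$. Hence $\Prob(\widetilde u\notin\Omega)\le e^{-\sqrt r/20}$.

We have $\Theta(u)-u=\E[\Pi(\widetilde u)-\widetilde u\mid u]$ and $|\Pi(\widetilde u)-\widetilde u|\le|\widetilde u|\,\mathbf 1\{\widetilde u\notin\Omega\}$. By the Jensen and Cauchy--Schwarz inequalities,
\[
\big(\E|\Theta(u)-u|^4\big)^{1/4}\le r^Ce^{-\sqrt r/160}.
\]
The derivative formulas above also give the global bound $\norm{DF_\xi(u')}\le r^C(1+|u'|)^q$. Since $\Omega$ lies in a ball of radius $r^C$, the supremum of $\norm{DF_\xi}$ on the segment from $u$ to $\Theta(u)$ is at most $r^C(r^C+|u|)^q$. The $L^4$-norm of this quantity is at most $r^{Cq}$. By the mean value inequality, H\"older's inequality and $q\le r^{1/4}$,
\[
\norm{F_\xi\circ\Theta-F_\xi}_{L^2}\le r^{Cq}e^{-\sqrt r/160}\le\exp(-r^{1/3}).\qedhere
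\]
\end{proof}

\end{document}
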